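# Tight Consensus Rates for Mirror Averaging over a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror averaging is the communication step of the Bregman parallel direction method of multipliers (PDMM). We determine its worst-case consensus rate for every symmetric, stochastic, irreducible and positive semi-definite averaging matrix, up to constants depending on that matrix. If no vertex is adjacent to all others, the worst-case exponent is $\Theta(1/\min\{n,\sqrt\kappa\})$, where $n$ is the dimension and $\kappa$ the condition number of the mirror map. Otherwise it is bounded away from zero. On cycles, for large $n$ and $\kappa$, the exponent equals the spectral gap divided by $\min\{n,\sqrt\kappa\}$, up to absolute constants. On graphs without nested neighborhoods, we also give instances with identical costs on which entropic Bregman PDMM stays far from consensus for $\Omega(n)$ iterations.

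## I. Introduction

Distributed optimization and estimation rely on neighboring agents averaging their variables. Given a stochastic matrix $P$ on a graph, a closed convex set $\mathcal X\subseteq\mathbb R^n$ and a Bregman divergence $B_\phi$, *mirror averaging* is the update

$$x_i^{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\ \sum_j P_{ij}B_\phi(x,x_j^t).\tag{1}$$

Yu, Açıkmeşe and Mesbahi [1] introduced this step to extend Bregman ADMM [2] to networks. It averages the gradients $\nabla\phi(x_j^t)$ and then projects onto $\mathcal X$. Their key estimate [1, Lemma 2], reused in [3], implies that the squared disagreement along (1) is summable. This gives a rate $O(1/T)$ for the best of $T$ iterates. Ordinary averaging converges geometrically at a rate set by the spectral gap, and one may hope for the same from (1).

This hope is justified when the gradients obey a linear recursion. Examples are Kullback–Leibler averaging [4] and the mixing steps of dual averaging [5] and of the method in [6], whose constraint is inactive by assumption. Soklakov [7] studies iterated Bregman barycenters in a setting where the limit is a barycenter of the initial points. Known rates with active constraints concern other iterations, such as Euclidean projected consensus [8] and Bregman projections onto affine sets [9]. We know of no earlier sharp rate for (1) over a general convex set.

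We show that the projection slows consensus by a factor of order $\min\{n,\sqrt\kappa\}$ in the worst case, for every fixed matrix admitted in [1] in which no vertex is adjacent to all others. This happens although all agents share one mirror map and one constraint, the nonnegative orthant. Conversely, (1) converges geometrically for every strongly convex mirror map, with an exponent bounded below in terms of $P$ and $n$ alone.

The lower bounds use the interpolation theorem of [10] and treat the mirror map as an unknown, as in [11]. The dimension bound uses a volume argument in the spirit of the center of gravity method [12, §2.1] and of Blum and Kalai [13].

§II gives background, and §III formulates the problem. §IV states the convergence bounds, §V gives the entropic example, and §VI concludes.

## II. Preliminaries and Background

### A. Notation

The norm $\|\cdot\|$ is Euclidean. Inequalities and logarithms of vectors are elementwise. For $\boldsymbol x=(x_1,\dots,x_m)$ with mean $\bar x$, let $\operatorname{Var}(\boldsymbol x)=\frac1m\sum_i\|x_i-\bar x\|^2$.

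### B. Mirror maps and interpolation

A mirror map is a differentiable, strictly convex function $\phi$ on an open convex set $\mathcal D$ whose gradient is surjective and diverges at the boundary [12]. Its Bregman divergence is
$$B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle.$$

We say that $\phi$ has *condition number at most $\kappa$* if $\mathcal D=\mathbb R^n$, $\phi$ is $\mu$-strongly convex, $\nabla\phi$ is $L$-Lipschitz, and $L/\mu\le\kappa$. Such a function satisfies the standard bounds

$$B_\phi(u,v)\ge\frac\mu2\|u-v\|^2,\qquad B_\phi(u,v)\ge\frac1{2L}\|\nabla\phi(u)-\nabla\phi(v)\|^2.\tag{2}$$

**Lemma 1** [10, Theorem 4]. *Let $0<\mu<L$, and let finitely many triples $(x_a,\theta_a,\phi_a)$ be given. They are the points, gradients and values of a $\mu$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient if and only if, for all $a,b$,*
$$\phi_a-\phi_b-\langle\theta_b,x_a-x_b\rangle\ge\frac{\frac1L\|\theta_a-\theta_b\|^2+\mu\|x_a-x_b\|^2-\frac{2\mu}L\langle\theta_a-\theta_b,x_a-x_b\rangle}{2(1-\mu/L)}.$$

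### C. Graphs and standing assumptions

The vertex set is $\mathcal V=\{1,\dots,m\}$, with $m\ge2$. We keep the hypotheses of [1] on $P$ and $\phi$.

**Assumption 1.**

(a) $P$ is symmetric, stochastic, irreducible and positive semi-definite.

(b) $\mathcal X$ is closed, convex and contained in the closure of $\mathcal D$. The mirror map $\phi$ is strongly convex on $\mathcal X\cap\mathcal D$, which contains the initial points.

Let $\lambda<1$ be the second largest eigenvalue of $P$, and let $p$ be its smallest positive entry. The neighborhood $\mathcal N(i)=\{j:P_{ij}>0\}$ contains $i$, because a positive semi-definite stochastic matrix has positive diagonal. Vertex $i$ is *dominating* if $\mathcal N(i)=\mathcal V$.

Let $t_{\rm mix}$ be the least $t$ for which every entry of $P^t$ is at least $1/(2m)$. Then $t_{\rm mix}\le\lceil\ln(2m)/(1-\lambda)\rceil$.

## III. Mirror Averaging over a Convex Set

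### A. Bregman PDMM

Without its optional proximal terms, Bregman PDMM [1] for local costs $f_i$ reads

$$\begin{aligned}
y_i^t&=\operatorname*{argmin}_{y\in\mathcal X}\ \textstyle\sum_jP_{ij}B_\phi(y,x_j^t),\\
x_i^{t+1}&=\operatorname*{argmin}_{x\in\mathcal X}\ f_i(x)+\big\langle x,\nu_i^t-\textstyle\sum_jP_{ij}\nu_j^t\big\rangle+\rho B_\phi(x,y_i^t),\\
\nu_i^{t+1}&=\nu_i^t+\tau\big(x_i^{t+1}-\textstyle\sum_jP_{ij}x_j^{t+1}\big).
\end{aligned}\tag{3}$$

Removing the costs and multipliers leaves (1). We return to (3) in §V.

### B. Measures of disagreement

Along (1), define
$$\theta_i^t=\nabla\phi(x_i^t),\qquad E_t(u)=\frac1m\sum_iB_\phi(u,x_i^t),\qquad D_t=\min_{u\in\mathcal X\cap\mathcal D}E_t(u).$$
By strong convexity, $\operatorname{Var}(\boldsymbol x^t)$ is at most a constant times $D_t$. The next lemma is the vertexwise form of [1, Lemma 2].

**Lemma 2.** *Under Assumption 1, the function*
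$$\ell_i^{t+1}(u)=\sum_jP_{ij}B_\phi(u,x_j^t)-B_\phi(u,x_i^{t+1})$$
*is affine. On $\mathcal X\cap\mathcal D$ it is at least $\sum_jP_{ij}B_\phi(x_i^{t+1},x_j^t)\ge0$.*

In particular, $D_t$ is nonincreasing. Define the *worst-case exponent*
$$\alpha(P,n,\kappa)=\inf\ \liminf_{t\to\infty}\ -\frac1t\ln\operatorname{Var}(\boldsymbol x^t).$$
The infimum is over closed convex sets in $\mathbb R^n$, mirror maps with condition number at most $\kappa$, and initial points.

**Remark 1.** If $\phi$ is quadratic, (1) is ordinary averaging of the $x_i^t$. If $\mathcal X=\mathbb R^n$, it is ordinary averaging of the $\theta_i^t$. In either case $\operatorname{Var}(\boldsymbol x^t)=O(\lambda^{2t})$. A slowdown therefore needs both a nonquadratic mirror map and an active constraint.

## IV. Convergence

We state the upper bounds first and then the matching constructions. Full proofs are in the Appendix.

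**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $\phi$ has condition number at most $\kappa$, then $D_{t+1}\le\big(1-\frac{1-\lambda^2}{2\sqrt\kappa}\big)D_t$.*

*(b) If some vertex is dominating, then $D_{t+1}\le(1-p)D_t$.*

The next bound needs no Lipschitz condition on $\nabla\phi$.

**Theorem 2.** *Suppose that Assumption 1 holds. There is $M<\infty$, depending on the instance, such that*
$$D_t\le M\exp\Big(-\frac{t}{17\,n\,t_{\rm mix}}\Big)\qquad\text{for all }t\ge0.$$
*If $\bar E=\sup_{\mathcal X\cap\mathcal D}E_0$ is finite, one can take $M=3\bar E$.*

The idea is that, over $t_{\rm mix}$ steps, $E_t$ drops by an average of nonnegative affine functions, each of which is large at some point. Such a function cannot be small on average over a convex set. A weighted volume must therefore grow unless $D_t$ decreases.

**Theorem 3.** *Suppose that Assumption 1(a) holds and no vertex is dominating. There is a constant $C_P$ with the following property. For all $n\ge1$ and $\kappa\ge1$, there are a mirror map with condition number at most $\kappa$, initial points in $\mathcal X=\mathbb R^n_+$, and $c>0$ such that (1) satisfies*
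$$\operatorname{Var}(\boldsymbol x^t)\ge c\exp\Big(-\frac{C_P\,t}{\min\{n,\sqrt\kappa\}}\Big)\qquad\text{for all }t\ge0.\tag{4}$$

In the construction, each agent moves to another coordinate axis at every step. One step earlier, the projection resets that coordinate of the gradients, making the axis attractive only to the agent's neighbors. The move dissipates very little, and the agents remain apart. Each axis is reused after $N$ steps at a smaller scale, with $n=O(N)$ and $\kappa=O(N^2)$.

On cycles, the slowdown multiplies the relaxation time $1/(1-\lambda)=\Theta(m^2)$.

**Theorem 4.** *Let $P$ be the lazy walk on the cycle with $m\ge26$ vertices, so that $P_{ii}=1/2$ and $P_{i,i\pm1}=1/4$. If $\min\{n,\sqrt\kappa\}$ exceeds a threshold depending on $m$, then the conclusion of Theorem 3 holds with $C_P=C/m^2$ for an absolute constant $C$.*

**Corollary 1.** *Suppose that Assumption 1(a) holds. If some vertex is dominating, then $\alpha(P,n,\kappa)\ge p$ for all $n,\kappa$. Otherwise*
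$$\alpha(P,n,\kappa)=\Theta\Big(\frac1{\min\{n,\sqrt\kappa\}}\Big),$$
*with constants depending only on $P$. In the setting of Theorem 4,*
$$\alpha(P,n,\kappa)=\Theta\Big(\frac{1-\lambda}{\min\{n,\sqrt\kappa\}}\Big),$$
*with absolute constants.*

## V. An Entropic Example

The mirror maps in Theorems 3 and 4 are built for the purpose and need not be twice differentiable. Over a finite horizon, the slowdown also occurs for the negative entropy, and the multipliers in (3) do not remove it.

For the entropy on the simplex, [1, Theorem 1] gives $\min_{1\le t\le T}R(t)\le V(0)/T$ when $0<\tau\le\rho(1-\gamma)$ and $0<\gamma<1$. Here $(x^\star,\boldsymbol\nu^\star)$ is a saddle point, and
$$\begin{aligned}
R(t)&=\frac\gamma2\|((I-P)\otimes I_n)\boldsymbol x^t\|^2+\sum_iB_\phi(x_i^t,y_i^{t-1}),\\
V(0)&=\frac{\|\boldsymbol\nu^\star-\boldsymbol\nu^0\|^2}{2\tau\rho}+\sum_iB_\phi(x^\star,y_i^0).
\end{aligned}$$

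**Theorem 5.** *Suppose that Assumption 1(a) holds and $\mathcal N(j)\not\subseteq\mathcal N(i)$ for all $i\ne j$. Let $\phi$ be the negative entropy. For every sufficiently large $T$ and $n=m(T+1)+1$, there are a polytope $\mathcal C$ in the probability simplex of $\mathbb R^n$ and initial points in $\mathcal C$, with entries at least $e^{-O(T\ln T)}$, such that the following hold. All constants depend only on $P$.*

*(a) Iteration (1) over $\mathcal C$ satisfies $\|x_i^t-x_j^t\|_1\ge0.7$ for all $i\ne j$ and $t\le T$. Moreover, $D_T\ge c\bar E$.*

*(b) Run (3) over the simplex, with every $f_i$ the indicator function of $\mathcal C$, $\boldsymbol\nu^0=0$, and any $0<\tau\le\rho$. It produces the same $\boldsymbol x^t$ for $t\le T$. With $\boldsymbol\nu^\star=0$ and any $x^\star\in\mathcal C$,*
$$\min_{1\le t\le T}R(t)\ge c\,V(0)/T.$$

Part (a) shows that the factor $n$ in the explicit bound of Theorem 2 is needed even for the entropy. Without $\mathcal C$, geometric averaging brings the same initial points within any fixed distance in $O(\ln T)$ steps. Part (b) shows that the residual bound of [1] is sharp even for identical costs.

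## VI. Conclusions

For a fixed averaging matrix with no dominating vertex, a common constraint slows mirror averaging by a factor of order $\min\{n,\sqrt\kappa\}$ in the worst case. The loss comes from feeding projected points back into the recursion. Averaging unprojected dual vectors, as in [5], avoids it. The sharp dependence on $P$ for general graphs remains open.

## Appendix

We regard vectors in $\mathbb R^m$ as functions on $\mathcal V$. Write $P_i$ for row $i$ of $P$, and $u_i$ for the $0$–$1$ indicator of $\mathcal V\setminus\mathcal N(i)$. Since $P$ has positive diagonal, $(P^hu_i)(j)=0$ exactly when the graph ball of radius $h$ around $j$ lies in $\mathcal N(i)$.

The following lemma turns a sequence of vectors into a trajectory of (1).

**Lemma 3.** *For $a=(i,t)\in\mathcal V\times\mathbb Z$, let $x_a=x_i^t\in\mathbb R_+^n$ and $\theta_a=\theta_i^t\in\mathbb R^n$ satisfy $\langle x_a,\theta_a\rangle>0$. Put*
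$$S_a=\langle x_a,\theta_a\rangle^{1/2},\qquad z_a=\frac{(x_a,\theta_a)}{S_a},\qquad w_{ab}=\frac{\langle x_a,\theta_b\rangle}{S_aS_b}.$$
*Suppose that, for some $\eta>0$:*

*(i) $\theta_i^{t+1}\ge\sum_jP_{ij}\theta_j^t$, with equality on the support of $x_i^{t+1}$;*

*(ii) $8\eta\|z_a\|^2\le1$ for all $a$;*

*(iii) $2\eta\|z_a-z_b\|^2\le1-w_{ab}$ whenever $w_{ab}>0$.*

*Then $(\boldsymbol x^t)_{t\ge0}$ is a trajectory of (1) over $\mathbb R^n_+$ for a mirror map with condition number at most $\eta^{-2}$.*

*Proof.* By (ii), the inequality in (iii) also holds when $w_{ab}\le0$. Set $\phi_a=S_a^2/2$. Then
$$\begin{aligned}
\phi_a-\phi_b-\langle\theta_b,x_a-x_b\rangle&=\tfrac12(S_a-S_b)^2+S_aS_b(1-w_{ab})\\
&\ge2\eta(S_a-S_b)^2\max\{\|z_a\|^2,\|z_b\|^2\}+2\eta S_aS_b\|z_a-z_b\|^2\\
&\ge\eta\|S_az_a-S_bz_b\|^2.
\end{aligned}$$
Since $\|z_a\|^2\ge2$, we have $\eta\le1/16$. For $\mu=\eta$ and $L=1/\eta$, the right side in Lemma 1 is at most $\frac{\eta}{2(1-\eta)}\|S_az_a-S_bz_b\|^2$. Hence every finite subfamily can be interpolated.

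Exhaust the index set by increasing finite subsets. The interpolants share a value and a gradient at one point, and their gradients are $L$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges to an interpolant $\phi$ of the whole family, with the same $\mu$ and $L$. Finally, (i) is the optimality condition of (1) over the orthant. ∎

Appending zero coordinates preserves (i)–(iii), so a construction in one dimension works in all higher dimensions.

### A. Lemma 2 and Theorem 1

The terms $\phi(u)$ cancel in $\ell_i^{t+1}$, so it is affine with gradient $\theta_i^{t+1}-\sum_jP_{ij}\theta_j^t$. The optimality condition of (1) says that this affine function is minimized over $\mathcal X$ at $x_i^{t+1}$. Evaluating it there proves Lemma 2.

Averaging over $i$ gives $D_{t+1}\le D_t-\Delta_t$, where
$$\Delta_t=\frac1m\sum_{i,j}P_{ij}B_\phi(x_i^{t+1},x_j^t).$$
If $i$ is dominating, its terms alone give $\Delta_t\ge pE_t(x_i^{t+1})\ge pD_t$. This proves (b).

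For (a), minimizing over the vectors $a_i$ shows that
$$\frac1m\sum_{i,j}P_{ij}\|a_i-c_j\|^2\ge\frac1m\big(\|\boldsymbol c\|^2-\|(P\otimes I_n)\boldsymbol c\|^2\big)\ge(1-\lambda^2)\operatorname{Var}(\boldsymbol c).$$
Apply this with each bound in (2) and take the geometric mean:
$$\Delta_t\ge\frac{1-\lambda^2}{2\sqrt\kappa}\sqrt{\operatorname{Var}(\boldsymbol x^t)\operatorname{Var}(\boldsymbol\theta^t)}.$$
The claim follows from
$$D_t\le\frac1m\sum_iE_t(x_i^t)=\frac1m\sum_j\langle\theta_j^t-\bar\theta^t,x_j^t-\bar x^t\rangle\le\sqrt{\operatorname{Var}(\boldsymbol x^t)\operatorname{Var}(\boldsymbol\theta^t)}.\qquad∎$$

### B. Theorem 2

Integrals are over $\mathcal X\cap\mathcal D$, with Lebesgue measure on its affine hull.

**An integral inequality.** Let $W\ge0$ be convex and $\ell\ge0$ affine on this set. For any point $x$ of the set,

$$\int\ell\,e^{-W}\ge\frac{\ell(x)}{e\,(n+1+W(x))}\int e^{-W}.\tag{5}$$

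To see this, let $s=1/(n+1+W(x))$ and restrict the left integral to the image of $u\mapsto(1-s)u+sx$. At the image of $u$, we have $\ell\ge s\ell(x)$ and $W\le W(u)+sW(x)$. The Jacobian is at least $(1-s)^n$. Since $1-s\ge e^{-1/(n+W(x))}$, we have $(1-s)^ne^{-sW(x)}\ge1/e$, which proves (5).

**The potential.** It suffices to consider times with $D_t>0$. Define
$$\beta_t=\frac{n+1}{D_t},\qquad Y_t=\int e^{-\beta_t(E_t-D_t)}.$$
By strong convexity, $E_t-D_t$ is at least a fixed multiple of the squared distance to its minimizer. As $\beta_t\ge\beta_0$, it follows that $\sup_tY_t<\infty$.

Let $t'=t+t_{\rm mix}$ and
$$L_i(u)=\sum_j(P^{t_{\rm mix}})_{ij}B_\phi(u,x_j^t)-B_\phi(u,x_i^{t'}).$$
This is a nonnegative combination of the functions in Lemma 2, so it is affine and nonnegative. Moreover,
$$\frac1m\sum_iL_i=E_t-E_{t'},\qquad L_i(x_i^{t'})\ge\tfrac12E_t(x_i^{t'}).$$

Apply (5) with $W=\beta_t(E_t-D_t)$ and $x=x_i^{t'}$, noting that $n+1+W=\beta_tE_t$. Under the probability density $e^{-W}/Y_t$, each $\beta_tL_i$ then has mean at least $1/(2e)$. Jensen's inequality gives
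$$\int e^{-\beta_t(E_{t'}-D_t)}\ge e^{1/(2e)}Y_t.$$

Put $s=D_{t'}/D_t\le1$. Contract the domain by the factor $s$ toward the minimizer of $E_{t'}$, and use $e^{s-1}\ge s$:
$$Y_{t'}\ge s^n\int e^{-\beta_t(E_{t'}-D_{t'})}\ge s^ne^{-(n+1)(1-s)}e^{1/(2e)}Y_t\ge s^{2n+1}e^{1/(2e)}Y_t.$$
Iterating,
$$D_{kt_{\rm mix}}\le D_0\Big(\frac{\sup_tY_t}{Y_0}\Big)^{1/(2n+1)}\exp\Big(-\frac k{2e(2n+1)}\Big).$$
Since $2e(2n+1)\le17n$ and $D_t$ is nonincreasing, the first claim follows.

If $\bar E<\infty$, the domain has finite volume $v$, and $Y_t\le v$. Contracting by $D_0/\bar E$ toward the minimizer of $E_0$ gives $Y_0\ge(D_0/\bar E)^ne^{-(n+1)}v$. Thus $M=e^{2/3+1/17}\bar E\le3\bar E$ suffices. ∎

### C. Theorem 3

Constants in this subsection depend only on $P$.

**Step 1: corrections for nested neighborhoods.** Let $\delta\in\mathbb R^m$ have mean one, with $\delta_i$ proportional to $(3/p)^{|\mathcal N(i)|}$. Solve $(P-I)\omega=\delta-\mathbf 1$. For a small $\varepsilon>0$, set
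$$\begin{aligned}
v_i(j)&=\delta_i-1+\omega_i-\omega_j+\varepsilon(\|P_i\|^2-P_{ij}),\\
\gamma_j&=\omega_j+\tfrac\varepsilon2\|P_j\|^2.
\end{aligned}$$
Then $(Pv_i)(i)=0$. Since $P^h\omega=\omega+\sum_{k<h}P^k\delta-h\mathbf 1$,
$$\begin{aligned}
b_h(i,j)&:=(P^hv_i)(j)+\gamma_j-\gamma_i+1-h\\
&=\delta_i-\sum_{k<h}(P^k\delta)_j+\varepsilon\Big(\tfrac12\|P_i\|^2+\tfrac12\|P_j\|^2-(P^{h+1})_{ij}\Big).
\end{aligned}$$

We claim that, for small $\varepsilon$,

$$(P^hu_i)(j)=0\ \Longrightarrow\ b_h(i,j)>0,\quad\text{unless }h=1\text{ and }P_i=P_j.\tag{6}$$

Because $i$ is not dominating and the graph is connected, the ball of radius two around $i$ is strictly larger than $\mathcal N(i)$. The hypothesis of (6) forces $j\in\mathcal N(i)$, and hence $h\le2$.

- If $h=0$, then $b_0=\delta_i+O(\varepsilon)>0$.
- If $h=1$, then $\mathcal N(j)\subseteq\mathcal N(i)$ and $b_1=\delta_i-\delta_j+\frac\varepsilon2\|P_i-P_j\|^2$. This is positive unless $P_i=P_j$.
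- If $h=2$, then $\mathcal N(k)\subseteq\mathcal N(i)$ for every $k\in\mathcal N(j)$. The inclusion is strict for $k=j$, since otherwise $i$ and $j$ have the same ball of radius two. Hence $\delta_j\le p\delta_i/3$, and $\delta_j+(P\delta)_j\le2\delta_j+(1-p)\delta_i<\delta_i$.

Fix $\varepsilon$ so that (6) holds.

**Step 2: the trajectory.** Let $A=4m$, and choose $h_0$ with $AP^hu_l\ge3$ for all $l$ and $h\ge h_0$. For large $N$, put
$$r=\frac{\ln A}N,\qquad\psi_l=\mathbf 1-Au_l-rv_l.$$
Then $\psi_l\ge-A$, $(P\psi_l)(l)=1$, and $P^h\psi_l\le-1$ for $h\ge h_0$.

Index $mN$ coordinates by $(l,q)\in\mathcal V\times\mathbb Z_N$. The *age* of $(l,q)$ at time $t$ is $h=(t-q)\bmod N$, and the coordinate is *reset* when its age is zero. Define
$$\theta_j^t(l,q)=e^{-r(t-h)}(P^h\psi_l)(j).$$
Let $x_i^s$ have the single nonzero entry $e^{-r(s+1)+2r\gamma_i}$ at coordinate $(l,s-1)$, where $l$ is the least index with $P_l=P_i$.

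If $P_i=P_j$, then $\delta_i=\delta_j$ and $\omega_i=\omega_j$. It follows that $\psi_i=\psi_j$ and, by symmetry of $P$, that the two vertices have identical data $(x,\theta)$.

For $a=(i,s)$ and $b=(j,t)$, direct calculation gives $S_a=e^{-r(s-\gamma_i)}$ and

$$w_{ab}=e^{r(h-1+\gamma_i-\gamma_j)}(P^h\psi_i)(j),\qquad h=(t-s+1)\bmod N.\tag{7}$$

The vectors $z_a$ are $N$-periodic in time and have bounded entries, so $\|z_a\|^2=O(N)$.

**Step 3: verification of Lemma 3.** Condition (i) holds with equality except at a reset. At a reset, the primal coordinate vanishes and
$$\theta_i^{t+1}(l,q)\ge-Ae^{-r(t+1)}=-e^{-r(t+1-N)}\ge\sum_jP_{ij}\theta_j^t(l,q).$$

Suppose $w_{ab}>0$. Then $h<h_0$ in (7), and by periodicity we may assume $t-s+1=h$. There are three cases.

- If $(P^hu_i)(j)>0$, then $w_{ab}$ is bounded away from one for large $N$.
- If $h=1$ and $P_i=P_j$, then $z_a=z_b$ and $w_{ab}=1$.
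- Otherwise $w_{ab}\le e^{-rb_h(i,j)}\le1-c/N$ by (6).

Also $\|z_a-z_b\|=O(1)$. Indeed, the primal parts have bounded norm, and at most $mh_0$ coordinates are reset between the two times. A dual entry of $z$ with age $k$ equals $e^{rk}\operatorname{mean}(\psi_l)+O(r+\lambda^k)$. The remaining squared differences therefore sum to $O(Nr^2+\sum_k\lambda^{2k})=O(1)$.

Thus Lemma 3 applies with $\eta=c'/N$.

**Step 4: the rate.** Some two rows of $P$ differ, and the corresponding iterates have disjoint supports. Hence $\operatorname{Var}(\boldsymbol x^t)\ge ce^{-2rt}$. Taking $N$ to be a small constant multiple of $\min\{n,\sqrt\kappa\}$ proves (4) when this minimum is large.

When the minimum is bounded, take $\phi=\frac12\|\cdot\|^2$. Initialize one coordinate with a second eigenvector of $P$, shifted to be nonnegative, and the others with zero. Then $\operatorname{Var}(\boldsymbol x^t)=c\lambda^{2t}$. Here $\lambda>0$, since otherwise every vertex would be dominating. Enlarging $C_P$ completes the proof. ∎

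### D. Theorem 4 and Corollary 1

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute in the proof of Theorem 4, while "large $N$" may depend on $m$.

The eigenvalues of $P$ are $\cos^2(\pi k/m)$, so $1-\lambda=\Theta(m^{-2})$. Also
$$|m(P^t)_{ij}-1|\le2\sum_{k\ge1}e^{-t\pi^2k^2/m^2},$$
so $t_{\rm mix}\le m^2$. Put $K=\lfloor1/(4(1-\lambda))\rfloor=\Theta(m^2)$, so that $\lambda^K\ge3/4$.

We use two blocks of coordinates. The first holds each direction for $K$ steps. The second keeps iterates at nearby vertices and times distinct.

**Step 1: slow profiles.** For $l=\pm1$, let $c_l(j)=l\cos(2\pi j/m)$, and let $\chi_l$ be $\frac12-2c_l$ clipped to $[0,1]$. Then $\chi_1+\chi_{-1}=1$. Define
$$g_l^h=(\lambda^hc_l-\tfrac12)_+\quad(0\le h<K),\qquad g_l^h=Pg_l^{h-1}\quad(h\ge K).$$
Jensen's inequality gives $0\le g_l^{h+1}\le Pg_l^h$. If $\chi_l(i)>0$, then $c_l<\frac14+\frac{2\pi}m<\frac12$ on $\mathcal N(i)$. Therefore

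$$g_l^{h+1}(i)=(Pg_l^h)(i)=0\qquad\text{if }\chi_l(i)>0\text{ and }h<K.\tag{8}$$

Since $g_l^{K-1}\ge(\frac34c_l-\frac12)_+$, there is an absolute constant $A\ge3$ with $A\operatorname{mean}(g_l^{K-1})\ge3$. Choose an integer $h_0>K$ such that $Ag_l^h\ge2$ for $h\ge h_0$.

For $h<K$, the discrete gradient of $g_l^h$ is bounded by $2\pi/m$, and $|g_l^{h+1}-g_l^h|=O(1/m)$. Discrete gradients have zero mean and commute with $P$. Moreover, $P^{t_{\rm mix}}$ at least halves the maximum norm of a zero-mean vector. Hence

$$|g_l^{h+1}(i)-g_l^h(j)|=O\big(m^{-1}2^{-h/m^2}\big)\qquad\text{for }j\in\mathcal N(i),\ h\ge0.\tag{9}$$

**Step 2: the trajectory.** Let $J=h_0+2m$ and $Q=8(h_0+J^2)$. Let $N$ be a large multiple of $Q$, and put $r=(\ln A)/N$. Define scales by $S_0=1$ and $S_{t+1}=e^{-r_t}S_t$, where
$$r_t=\frac r3\Big(\frac1K+\mathbb 1[t\equiv-1\text{ or }0\bmod K]\Big).$$
Then $r_t\le r$, $S_{t+K}=e^{-r}S_t$ and $S_{t+NK}=S_t/A$.

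The first block has coordinates $(l,q)\in\{\pm1\}\times\mathbb Z_N$, with age $h=(t-qK)\bmod NK$. On it, set
$$\theta_j^t=S_{t-h}\big(1-Ag_l^h(j)\big),\qquad x_j^t=\frac{2S_t^2}{S_{t-h}}\,\chi_l(j)\,\mathbb 1[1\le h\le K].$$

The second block has coordinates $(l,q)\in\mathcal V\times\mathbb Z_{QK}$, with age $k=(t-q)\bmod QK$. On it, set
$$\theta_j^t=-\sqrt K\,S_{t-k}\big(1+Qr(P^ku_l)(j)\big),\qquad x_j^t=\frac{S_t^2}{\sqrt K\,S_{t-1}}\,\mathbb 1[k=1,\ l=j].$$

By (8), $\langle x_j^t,\theta_j^t\rangle=2S_t^2-S_t^2=S_t^2$. The vectors $z_a$ are $NK$-periodic.

Away from resets, condition (i) of Lemma 3 follows from $g_l^{h+1}\le Pg_l^h$ and (8). At a reset, the primal coordinate is zero. In the first block, the number $-AS_{t+1}$ is at least the average and at most the new value. In the second block, $-\sqrt K(1+Qr)S_{t+1}$ has the same property, because $e^{Qr}\ge1+Qr$. So (i) holds.

**Step 3: norm estimates.** Call $a=(i,t+1)$ and $b=(j,t)$ *consecutive* if $j\in\mathcal N(i)$. For large $N$, there is an absolute constant $C_1$ such that

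$$\|z_a\|^2\le\frac{C_1}r\ \text{ for all }a,\qquad\|z_a-z_b\|^2\le\frac{C_1r_t}r\ \text{ for consecutive }a,b.\tag{10}$$

The second block has dimension independent of $N$. Its normalized dual entries tend uniformly to $-\sqrt K$ as $N\to\infty$, and its normalized primal part has norm at most $K^{-1/2}$. For large $N$, it contributes at most $N$ to $\|z_a\|^2$ and at most $3/K$ to $\|z_a-z_b\|^2$.

In the first block, all normalized entries are $O(1)$, since $S_{t-h}/S_t\in[1,A]$. This gives the first bound in (10).

For the second bound, these ratios change by $O(r)$ per step away from resets, and the ages are spaced $K$ apart. By (9), the dual coordinates that are not reset contribute $O(m^{-2}+Nr^2)=O(1/K)$. A reset contributes $O(1)$ and occurs only when $t\equiv-1\pmod K$. The primal part contributes $O(1)$ when $t\equiv0\pmod K$, and $O(m^{-2}+r^2)$ otherwise. This proves (10).

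**Step 4: verification of Lemma 3.** Take $\eta=r/(8C_1)$, so that (ii) holds. Let $a=(i,s)$ and $b=(j,t)$ have $w_{ab}>0$.

The second block contributes negatively to $w_{ab}$. Hence the first-block coordinates supporting $x_a$ have age less than $h_0$ at time $t$. Shifting $t$ by a period, we may assume that they were last reset at the same time for $a$ and $b$. Then $d=t-s$ satisfies $|d|<h_0$. Adding the two blocks gives
$$w_{ab}\le\frac{S_s}{S_t}(1-Qr\sigma),\qquad\sigma=\begin{cases}(P^{d+1}u_i)(j),&d\ge-1,\\1,&d\le-2.\end{cases}$$
For $d\le-2$, we used that the second-block coordinate is in its previous period, which supplies a factor $e^{Qr}\ge1+Qr$.

If $a=b$, condition (iii) is trivial. If $a,b$ are consecutive, then
$$1-w_{ab}\ge1-e^{-r_t}\ge r_t/2\ge2\eta\|z_a-z_b\|^2.$$

In every other case $\sigma\ge1/8$. This is a direct calculation for $d\le1$, and $\min_j(P^hu_i)(j)$ is nondecreasing in $h$. Hence, for large $N$,
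$$1-w_{ab}\ge1-e^{r(h_0-Q/8)}=1-e^{-rJ^2}\ge rJ^2/2.$$
The indices $a$ and $b$ are joined by a chain of at most $J$ consecutive pairs, traversed in either direction. By (10), $2\eta\|z_a-z_b\|^2\le rJ^2/4$. This proves (iii).

**Step 5: the rate.** For large $N$, the dimension is $2N+mQK\le3N$, and $\eta^{-1}=O(N)$. In the second block, different vertices have disjoint supports. Thus $\operatorname{Var}(\boldsymbol x^t)\ge ce^{-2rt/K}$ for some $c>0$, where $2r/K=O(1/(Nm^2))$. Once $\min\{n,\sqrt\kappa\}$ is large in terms of $m$, we can take $N=\Theta(\min\{n,\sqrt\kappa\})$. This proves Theorem 4.

Theorems 1(a) and 2 give
$$\alpha(P,n,\kappa)\ge\max\Big\{\frac{1-\lambda^2}{2\sqrt\kappa},\ \frac1{17\,n\,t_{\rm mix}}\Big\}.$$
Corollary 1 follows from this bound, Theorems 1(b), 3 and 4, and $t_{\rm mix}\le m^2$ on the cycle. ∎

### E. Theorem 5

**The polytope.** Put $u_k^h=P^hu_k$ for $h\ge0$, and $u_k^h=\mathbf 1$ for $h<0$. Since neighborhoods are not nested, $u_k^h(j)$ vanishes only in two cases: $h=0$ with $j\in\mathcal N(k)$, and $h=1$ with $j=k$. Otherwise it is at least $p^2$. This is immediate for $h\le2$, and the minimum entry does not decrease afterwards.

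Let $\mathcal I=\mathcal V\times\{0,\dots,T\}$, and index the coordinates by $\mathcal I\cup\{0\}$. Put $\beta=4\ln T$ and $\Lambda=2m\beta T/p^2$. For $a=(k,s)$ and $b=(j,t)$ in $\mathcal I$, define
$$H_b(a)=\Lambda u_k^{t-s+1}(j)+\beta(s-t)+\mathbb 1[a=b],\qquad x_b(a)=e^{-H_b(a)}.$$
Give the remaining mass to coordinate $0$.

We have $H_b(b)=1$, and $\beta\le H_b(a)=O(T\ln T)$ for $a\ne b$. Writing $\mathbf e_a$ for the unit vectors,

$$x_b=e^{-1}\mathbf e_b+(1-e^{-1})\mathbf e_0+O(T^{-3})\quad\text{in the }\ell_1\text{ norm}.\tag{11}$$

For large $T$, these are positive probability vectors at pairwise $\ell_1$ distance at least $0.7$. Let $\mathcal C$ be their convex hull.

**The trajectory.** We show by induction that $x_i^t=x_{(i,t)}$ in (3) for any $0\le\tau\le\rho$. The case $\tau=0$ is iteration (1) over $\mathcal C$.

Let $b=(i,t+1)$ with $t<T$, and put $F=\ln x_b-\sum_jP_{ij}\ln x_{(j,t)}$. We have $Pu_k^h\ge u_k^{h+1}$, with equality for $h\ne-1$. Hence
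$$F(b)=\beta-1,\qquad F(a)\ge\beta\quad(a\in\mathcal I\setminus\{b\}),\qquad\|F\|_\infty=O(T\ln T).$$
By (11), $\langle F,x_a-x_b\rangle\ge e^{-1}-o(1)$ for every $a\ne b$.

By the induction hypothesis, the multiplier term at vertex $i$ is
$$G=\tau\sum_{s=1}^t\sum_j((I-P)^2)_{ij}\,x_{(j,s)}.$$
The rows of $(I-P)^2$ sum to zero, and its entries have absolute value at most one. By (11), $\|G\|_\infty\le\tau(e^{-1}+o(1))$ and $G(b)=o(\tau)$. Thus, for large $T$ and all $a\ne b$,
$$\langle\rho F+G,x_a-x_b\rangle\ge\rho\big(e^{-1}-e^{-2}-o(1)\big)>0.$$

The point $y_i^t$ is the weighted geometric mean of the $x_j^t$, divided by a normalizer $Z\in[1/2,1]$. The last inequality is therefore the optimality condition for $x_i^{t+1}=x_b$. This completes the induction.

**The estimates.** The bounds on $H$ give $\bar E=O(T\ln T)$ and $V(0)=O(T\ln T)$. For large $T$,
$$R(t+1)\ge B_\phi(x_b,y_i^t)=\langle F,x_b\rangle+\ln Z\ge\frac{\beta-1}e-\ln2-o(1)\ge\ln T.$$
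This proves (b).

Finally, each $u_k^h$ has mean at least $1/m$, and the negative entropy is at least $-\ln n$. Minimizing the linear part of $E_T$ over the points $x_a$ gives
$$D_T\ge e^{-1}(\Lambda/m-\beta T)-\ln n\ge T\ln T$$
for large $T$. This proves (a). ∎
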